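# A path-following method for the single-facility location problem with mixed norms in input-sparsity time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a weighted sum of distances from a point of $\mathbb R^n$ to $m$ facilities, where each distance has its own exponent $p_i\in[1,\infty]$. Chares and Glineur solve this problem with a number of Newton steps that is nearly linear in $mn$.

We show that relative accuracy $\epsilon$ can be reached in an expected number $N\log^{O(1)}(2mn/\epsilon)$ of real operations (exponentials and logarithms included), where $N$ is $m+n$ plus the number of nonzero coordinates of the facilities. The bound does not depend on the exponents or the weights, and it is sublinear in $mn$ for sparse data.

The method is a deterministic reduction to polylogarithmically many minimum-cost flow problems of size nearly linear in $N$. The stated bound uses the recent flow algorithm of Wice. With the earlier algorithm of Chen et al., $N$ is replaced by $N^{1+o(1)}$.

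**Keywords:** single-facility location, sum of norms, mixed norms, path-following methods, input-sparsity time, minimum-cost flow.

## 1 Introduction

The single-facility location problem with mixed norms is the convex optimization problem

$$g^*=\min_{x\in\mathbb R^n}g(x),\qquad g(x)=\sum_{i=1}^m c_i\|x-B_i\|_{p_i},\tag{1}$$

where $c_i>0$, $p_i\in[1,\infty]$, and the facilities $B_i$ are the rows of an $m\times n$ matrix $B$.

Path-following methods solve convex problems by tracking the minimizers of the objective plus a vanishing multiple of a barrier [17]. Chares and Glineur [3] write (1) with $mn$ three-dimensional power cones. For finite exponents, $c_i\in[c_{\min},1]$ and $B_{ij}\in[0,1]$, their Theorem 4.1 reaches absolute accuracy $\epsilon$ in $O(mn\log(mn/(\epsilon c_{\min})))$ Newton steps, each costing $O(\min\{mn^3,m^2n^2\})$ operations.

The input can be much smaller than $mn$. If $B$ is given by the list of its nonzero entries, the input size is

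$$N=m+n+\operatorname{nnz}(B).$$

However, a zero entry does not remove its cone, because $|x_j|^{p_i}$ still contributes to the $i$-th distance. Any method that handles these terms one at a time needs $\Omega(mn)$ operations, however fast it is otherwise.

We solve (1) in expected time $N\log^{O(1)}(2mn/\epsilon)$ for all exponents and weights (Theorem 4.7 and Corollary 4.8). This is optimal up to logarithmic factors, since the input must be read. Two ideas make it possible.

- A barrier with $O(\log 2n)$ terms is enough to keep all $m$ distance variables within a constant factor of their targets on the central path.
- In the resulting trust region, a rectangle $I\times J$ of zero entries can be replaced by $|I|+|J|$ terms that share one new variable. The loss is only a constant factor in the progress of each step, even when the exponents are different and very large.

We count arithmetic operations, comparisons, exponentials and logarithms on real numbers at unit cost. We make no claim about bit complexity.

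## 2 The location problem with mixed p-norms

### 2.1 Related previous work

Algorithms for the Euclidean problem go back to Weiszfeld [21], and Cohen et al. [6] solve it in time $O(mn\log^3(m/\epsilon))$. Xue and Ye [23] treat one common exponent by an interior-point method. For the exponent $\infty$, Hatzl and Karrenbauer [10] reduce the problem to minimum-cost flow.

For mixed exponents, the best bounds we know come from general methods. One is the cutting-plane method [12]. The other is the algorithm of Jiang, Li, Sidford and Zhang [14] for sums of two-variable convex functions, which builds on [8, 13]. Section 5 compares their costs with ours.

We borrow several techniques.

- Decreasing the error geometrically through a constant-factor model is iterative refinement [1], and box-shaped trust regions are used in matrix scaling [7].
- The comparison of a convex function with its rescalings, and the use of geometrically spaced breakpoints, follow [5].
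- Replacing bicliques by stars is classical for graphs [9]. Our Lemma 3.2 is an elementary inequality of reverse hypercontractive type [15].
- Sums of exponentials are evaluated by polynomial approximation, as in [18].
- Section 4.2 uses the sign doubling of [11], the lattice argument of [19], and the relabelling idea from flows with gains [20, 8].

The algorithmic results that we use without proof concern minimum-cost flow.

**Flow algorithms.** Consider a network with at most $M$ nodes and arcs, whose capacities, costs and demands are integers bounded by $U$. An optimal flow and optimal node prices can be found in expected time $M\log^{O(1)}(M+U)$ [22, Theorem 2.1]. Alternatively, [4] finds an optimal flow in time $M^{1+o(1)}\log^{O(1)}(M+U)$ with high probability. Prices, which also certify the flow, are then shortest-path distances in the residual network and are computed in nearly linear time by [2].

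### 2.2 A reformulation with a small barrier

Until Corollary 4.8 we assume $c_i\in(0,1]$, $B_{ij}\in[-1,1]$ and $0<\epsilon\le1$, and we seek absolute accuracy $\epsilon$. Put

$$W=100mn/\epsilon,\qquad L=\log W.$$

A quantity is *moderate* if its absolute value is at most $W^{O(1)}$. An error is *negligible*, written "negl", if it can be made smaller than $W^{-C}$ for any prescribed constant $C$. The choice of $C$ affects only the constants in the $O(\cdot)$ bounds of the construction concerned.

Projection on the cube $[-1,1]^n$ increases no distance to a facility. We raise each $c_i$ to at least $1/W$ and move each $1/p_i$ to the nearest point of $[W^{-2},1-W^{-2}]$. Since

$$\|v\|_p\le n^{|1/p-1/p'|}\|v\|_{p'},\tag{2}$$

this changes $g$ by at most $4mn/W=\epsilon/25$ on the cube. It therefore suffices to find a point of the cube that solves the modified problem to accuracy $\epsilon/2$. We now have $q_i:=p_i-1\in[W^{-2},W^2]$ and $g^*\le g(0)\le mn$.

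Group the facilities by the value of $\big\lceil\lceil\log_2 2n\rceil/p_i\big\rceil$. This gives $\nu\le\lceil\log_2 2n\rceil$ nonempty *classes*, and $k(i)$ denotes the class of $i$. By (2), two norms of the same class differ by a factor at most 2.

For $w=(x,t,r)\in\mathbb R^n\times\mathbb R^m_{>0}\times\mathbb R^\nu_{>0}$ and $\mu>0$, define the convex functions

$$F(w)=\sum_i c_i\left(\frac{\|x-B_i\|_{p_i}^{p_i}}{p_i\,t_i^{q_i}}+\frac{q_i}{p_i}t_i+(r_{k(i)}-t_i)_+\right),\qquad \Phi_\mu(w)=F(w)-\mu\sum_{k=1}^\nu\log r_k .$$

The first two terms are the power-cone decomposition of [16, 3] in functional form. The third makes $r_k$ a common lower bound for the variables $t_i$ of class $k$.

For fixed $x$ and $r$, differentiation shows that $F$ is minimized at

$$t_i=\max\{\|x-B_i\|_{p_i},\,r_{k(i)}\}.\tag{3}$$

The slope of $F$ in $t_i$ is at most 1. Young's inequality gives $F(w)\ge g(x)$, and letting $r\to0$ gives $\inf F=g^*$. Moreover,

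$$F(w)\ge W^{-3}\max_i t_i,\qquad F(w)\ge\sum_k\bar c_kr_k,\quad\text{where }\ \bar c_k=\sum_{k(i)=k}\frac{c_iq_i}{p_i}\in[W^{-3},m].\tag{4}$$

Call $w$ *admissible* if $x\in[-1,1]^n$ and each $t_i$ is at least the value in (3). The facts above show that $\Phi_\mu$ has an admissible minimizer $w^\mu=(x^\mu,t^\mu,r^\mu)$, which satisfies (3). We write $\operatorname{gap}_\mu(w)=\Phi_\mu(w)-\Phi_\mu(w^\mu)$.

## 3 A path-following algorithm

### 3.1 The path-following scheme

The scheme starts from

$$\mu_0=2mn,\qquad x=0,\qquad r_k=\mu_0/\bar c_k,\qquad t_i=r_{k(i)}.\tag{5}$$

The model $R_1$ and the notion of a $1/24$-solution are defined in Sections 3.3 and 4.2.

```
while μ > ε/(8ν)
    1. update μ := μ / (1 + 1/(8ν))
    2. repeat a fixed number of times (centering steps)
        (a) build the model R1 at w
        (b) compute a 1/24-solution (z,s) of the problem min R1
        (c) take the step z/4 and project x on the cube
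        (d) reset t by (3), using upper estimates of the norms
end while
```

Throughout the run, $\mu$ and $1/\mu$ are moderate. The next lemma explains the choice of barrier.

**Lemma 3.1.** *Let $w$ be admissible with $\operatorname{gap}_\mu(w)\le\mu$. Then*

(a) $F(w)\le g^*+4\nu\mu$ *and* $r_k\ge\mu/(8m)$ *for all* $k$;

(b) $r^\mu_k\le8r_k$ *and* $t^\mu_i\le19t_i$ *for all* $k$ *and* $i$.

*Proof.* Optimality of $w^\mu$ gives, for every $w'$,

$$F(w')-F(w^\mu)\ge\mu\sum_k(r'_k/r^\mu_k-1).\tag{6}$$

Hence $F(w^\mu)\le g^*+\nu\mu$. With $\lambda_k=r_k/r_k^\mu$, inequality (6) also gives $\sum_k(\lambda_k-1-\log\lambda_k)\le1$, so that $|\log\lambda_k|\le2$. Therefore $F(w)\le F(w^\mu)+\mu+2\nu\mu$ and $r^\mu_k\le8r_k$. The slope of $F$ in $r_k$ is at most $m$, so $r_k^\mu\ge\mu/m$. This proves everything except the bound on $t^\mu$.

Let $(\bar x,\bar t,\bar r)$ be the midpoint of $w$ and $w^\mu$, and put

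$$\hat r_k=\min_{k(i)=k}\bar t_i\ \ge\ \bar r_k\ \ge\ (r_kr_k^\mu)^{1/2}.$$

Raising $\bar r$ to $\hat r$ does not change $F$. By convexity of $F$,

$$\Phi_\mu(w^\mu)\le\Phi_\mu(\bar x,\bar t,\hat r)\le\frac{\Phi_\mu(w)+\Phi_\mu(w^\mu)}2-\mu\sum_k\log\frac{\hat r_k}{(r_kr^\mu_k)^{1/2}}.$$

The logarithms are nonnegative, so each is at most $1/2$. Thus $\hat r_k\le e^{3/2}r_k\le4.5\,r_k$.

If $i'$ attains the minimum defining $\hat r_k$, the triangle inequality gives $\|x-x^\mu\|_{p_{i'}}\le t_{i'}+t^\mu_{i'}\le9r_k$. For every $i$ in the same class we get $\|x-x^\mu\|_{p_i}\le18r_k\le18t_i$. Now (3) gives $t_i^\mu\le19t_i$. ∎

By (a) and (4), the numbers $t_i$, $r_k$ and their inverses are moderate at such a point.

### 3.2 A local model

Fix $w$ as in Lemma 3.1. A *step* $z=(h,\sigma,\rho)$ leads to the point with coordinates $x_j+h_j$, $t_i(1+\sigma_i)$ and $r_k(1+\rho_k)$. We restrict steps to $Z=[-\frac18,\frac18]^{n+m+\nu}$ and write $\Delta(z)$ for the change in $\Phi_\mu$. By Lemma 3.1(b), the step $z^\circ$ that leads to $w+(w^\mu-w)/144$ lies in $Z$. By convexity,

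$$\Delta(z^\circ)\le-\operatorname{gap}_\mu(w)/144.\tag{7}$$

For a convex function $d$ with $d(0)=0$, put $d^{[\lambda]}(y)=\lambda\,d(y/\lambda)$. This is nonincreasing in $\lambda>0$. Define

$$v_{ij}=x_j-B_{ij},\qquad f_i(v)=\frac{c_i|v|^{p_i}}{p_it_i^{q_i}},\qquad d_{ij}(y)=f_i(v_{ij}+y)-f_i(v_{ij})-f_i'(v_{ij})y .$$

After the step, the term $f_i(v_{ij})$ of $F$ becomes $(1+\sigma_i)f_i\big((v_{ij}+h_j)/(1+\sigma_i)\big)$. Expanding around $v_{ij}$ gives the identity

$$\Delta(z)=\ell^Tz+\sum_{i,j}d_{ij}^{[1+\sigma_i]}(h_j-v_{ij}\sigma_i)+\sum_ic_i\big(r_{k(i)}(1+\rho_{k(i)})-t_i(1+\sigma_i)\big)_++\mu\sum_k\big(\rho_k-\log(1+\rho_k)\big),$$

where

$$\ell^Tz=\sum_jh_j\sum_if_i'(v_{ij})+\sum_iq_i\sigma_i\Big(\frac{c_it_i}{p_i}-\sum_jf_i(v_{ij})\Big)-\mu\sum_k\rho_k .$$

Since $\|x-B_i\|_{p_i}\le t_i$, the norm $\|\ell\|_1$ is moderate.

Let $R_0(z)$ be the same expression with $d_{ij}$ in place of $d_{ij}^{[1+\sigma_i]}$. Its nonlinear terms are convex and nonnegative, and they vanish at $z=0$. From $d^{[2+\sigma]}\le d$ and $d^{[2]}\le d^{[1+\sigma]}$ we obtain

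$$\Delta(z/2)\le R_0(z)/2,\qquad R_0(z/2)\le\Delta(z)/2\qquad(z\in Z).\tag{8}$$

### 3.3 A sparse model

The function $R_0$ still has $mn$ terms. We compress those with $B_{ij}=0$.

Fix a balanced binary tree on the columns, and regard its nodes as intervals of columns. If row $i$ has $n_i$ nonzero entries, its zero positions form a disjoint union of $O((n_i+1)L)$ such intervals. For each interval $J_0$ and each integer power $q$ of two, let $I$ be the set of rows that use $J_0$ and satisfy $q\le q_i<2q$.

If $I$ is nonempty, put $X=\max_{j\in J_0}|x_j|$. With an integer $A=\Theta(L)$ that is a sufficiently large multiple of $L$, split $J_0$ into the following parts $J$:

- the *null* part, where $x_j=0$;
- for $a=0,\dots,A-1$, a *regular* part, where $2^{-a-1}<(|x_j|/X)^q\le2^{-a}$;
- the *deep* part, where $0<(|x_j|/X)^q\le2^{-A}$.

The nonempty sets $I\times J$ are called *blocks*. They partition the zero entries of $B$. Row $i$ meets $O((n_i+1)L^2)$ blocks and each column meets $O(L^2)$, so $\sum(|I|+|J|)=O(NL^2)$.

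For each block we introduce one variable $s$. We replace the terms $\sum_{I\times J}d_{ij}(h_j-x_j\sigma_i)$ of $R_0$ by the *star*

$$\sum_{j\in J}d_{Ij}(h_j-x_js)+\sum_{i\in I}d_{iJ}(s-\sigma_i),\qquad d_{Ij}=\sum_{i\in I}d_{ij},\quad d_{iJ}(y)=\sum_{j\in J}d_{ij}(x_jy).$$

The resulting function $R_1(z,s)$ has $O(NL^2)$ variables and terms. We minimize it with all variables in $[-\frac18,\frac18]$.

To compare $R_1$ with $R_0$, we use the functions

$$E_a(y)=(e^{ay}-1-ay)/a\qquad(a>0).$$

They are nondecreasing in $a$ and satisfy $E_a^{[\lambda]}=E_{a/\lambda}$.

**Lemma 3.2.** *Let $\omega_{ij}>0$ have row sums $\omega_{i\cdot}$, column sums $\omega_{\cdot j}$ and total $\Omega$. Assume $\omega_{ij}\Omega\ge\frac12\omega_{i\cdot}\omega_{\cdot j}$ for all $i,j$. Then for all real $\xi_j,\sigma_i$ and all $a>0$ there is an $s$ with*

$$\sum_{i,j}\omega_{ij}\big(E_a(\xi_j-s)+E_a(s-\sigma_i)\big)\le\sum_{i,j}\omega_{ij}E_{2a}(\xi_j-\sigma_i).$$

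*Proof.* Normalize $\Omega=1$ and view $P=e^{a\xi_j}$ and $Q=e^{-a\sigma_i}$ as random variables. We first show that

$$\mathbb E_\omega[P^2Q^2]\ge(\mathbb EP\,\mathbb EQ)^2.\tag{9}$$

For this we may rescale $P$ and $Q$ to have mean 1. Let $V$ be the sum of their variances. By assumption, $\omega$ is the average of the product $\omega^0$ of its marginals and another distribution $\omega^1$ with the same marginals. Hence

$$\mathbb E_\omega[P^2Q^2]-1=\mathbb E_\omega(PQ-1)^2+2\operatorname{Cov}_\omega(P,Q)\ge\tfrac12\mathbb E_{\omega^0}(PQ-1)^2+\operatorname{Cov}_{\omega^1}(P,Q)\ge\tfrac V2-\tfrac V2=0 .$$

The linear terms on the two sides of the lemma are equal. Put $y=(\mathbb EP\,\mathbb EQ)^{1/2}$. The rest of the left side is $(e^{-as}\mathbb EP+e^{as}\mathbb EQ-2)/a$, whose minimum over $s$ is $2(y-1)/a$. By (9), the rest of the right side is at least $(y^4-1)/(2a)\ge2(y-1)/a$. ∎

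**Lemma 3.3.** *Let $z\in Z$.*

(a) $R_0(z/2)\le R_1(z,s)/2$ *for every* $s$.

(b) *If $R_0(z)\le0$, there is an $s$ with $\|s\|_\infty\le\frac14$ and $64\,R_1(z/64,s/64)\le R_0(z)+\mathrm{negl}$.*

*Proof.* Part (a) follows from convexity, because $h_j-x_j\sigma_i=(h_j-x_js)+x_j(s-\sigma_i)$.

For (b), the terms outside the blocks are handled by $d^{[64]}\le d$. So are the null blocks, with $s=0$. In any other block put

$$\xi_j=h_j/x_j,\qquad\omega_{ij}=c_it_i(|x_j|/t_i)^{p_i},\qquad\phi_i(y)=(|1+y|^{p_i}-1)/p_i-y .$$

Then $d_{ij}(x_jy)=\omega_{ij}\phi_i(y)$, and we need $|s|\le\frac14$ with

$$\sum_{i,j}\omega_{ij}\big(\phi_i^{[64]}(\xi_j-s)+\phi_i^{[64]}(s-\sigma_i)\big)\le\sum_{i,j}\omega_{ij}\phi_i(\xi_j-\sigma_i)+\mathrm{negl}.\tag{10}$$

Since $R_0(z)\le0$, the sum on the right is at most $\|\ell\|_1$.

*Reduction to exponentials.* If $\xi_j\ge\frac14$ and $|s|\le\frac14$, then $0\le(\xi_j-s)/64\le\xi_j-\sigma_i$. In this range both sides of (10) increase with $\xi_j$, and the right side increases at least as fast. The case $\xi_j\le-\frac14$ is symmetric. We may therefore assume $|\xi_j|\le\frac14$, and the right side remains at most $\|\ell\|_1$.

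All arguments in (10) now lie in $[-\frac12,\frac12]$. On this interval, $\phi_i'(y)=e^{q_i\log(1+y)}-1$ and $\log(1+y)/y\in[\frac12,2]$. Hence $E_{q/2}\le\phi_i\le E_{4q}$, and it suffices to prove

$$\sum_{i,j}\omega_{ij}\big(E_{q/16}(\xi_j-s)+E_{q/16}(s-\sigma_i)\big)\le\sum_{i,j}\omega_{ij}E_{q/2}(\xi_j-\sigma_i)+\mathrm{negl}.\tag{11}$$

Projecting $s$ on $[-\frac14,\frac14]$ does not increase the left side, so any real $s$ will do.

*Regular blocks.* Since $|q_i-q_{i'}|\le q$,

$$\frac{\omega_{ij}\,\omega_{i'j'}}{\omega_{ij'}\,\omega_{i'j}}=\Big|\frac{x_j}{x_{j'}}\Big|^{q_i-q_{i'}}\ge\frac12 .$$

Clearing the denominator and summing over $i',j'$ gives the hypothesis of Lemma 3.2. That lemma with $a=q/4$ proves (11).

*Deep blocks.* Put $\alpha_j=q\log(X/|x_j|)\ge A\log2$ and $\beta_i=q\log(t_i/X)$. We have $\beta_i\ge0$, because $w$ is admissible and row $i$ vanishes on $J_0$. Also,

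$$\omega_{ij}=c_i|x_j|(|x_j|/t_i)^{q_i}\le e^{-\alpha_j-\beta_i}.$$

We claim that

$$\tfrac q{16}(\xi_j-\sigma_i)\le\tfrac12(\alpha_j+\beta_i)\qquad(i\in I,\ j\in J).\tag{12}$$

If $q<1$, the left side is less than 1 and the claim is clear. If $q\ge1$, then $p_i\le3q$, so $\omega_{ij}\ge c_it_ie^{-3(\alpha_j+\beta_i)}$. Combining this with $\omega_{ij}E_{q/2}(\xi_j-\sigma_i)\le\|\ell\|_1$ gives

$$e^{q(\xi_j-\sigma_i)/2}\le W^{O(1)}e^{3(\alpha_j+\beta_i)}\le e^{4(\alpha_j+\beta_i)}$$

by the choice of $A$. This is (12).

Take $s=\max\{-\frac14,\ \max_j(\xi_j-8\alpha_j/q)\}$. Then $|s|\le\frac14$ and $\frac q{16}(\xi_j-s)\le\alpha_j/2$. By (12), we also have $\frac q{16}(s-\sigma_i)\le\beta_i/2$. Since $E_a(y)\le\max\{1,e^{ay}\}$ for $|y|\le1$, each summand on the left of (11) is at most $2e^{-(\alpha_j+\beta_i)/2}\le2^{1-A/2}$. The total over all deep blocks is at most $mn\,2^{1-A/2}$, which is negligible. ∎

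## 4 Proof of nearly linear complexity

### 4.1 Estimating the cost of building the model

**Lemma 4.1.** *The following can be computed in $NL^{O(1)}$ operations:*

(a) *all norms $\|x-B_i\|_{p_i}$ at any given $x$, with negligible relative error;*

(b) *the vector $\ell$, with negligible error;*

(c) *the derivatives of all $d_{Ij}$ and $d_{iJ}$ at $O(L)$ given points, truncated to $[-H,H]$ for a given moderate $H$, with negligible error.*

*Proof.* Suppose that a sum $\sum_lb_le^{a_ly}$ of $M$ terms, with $0\le b_l\le1$, is needed at $M'$ points for which all $|a_ly|$ are $O(L)$. Assume that $M$ is moderate. Truncating the exponential series after $O(L)$ terms causes a negligible error and leaves a polynomial in $y$. The total cost is $O((M+M')L)$.

Nonzero entries of $B$ are treated directly, and null blocks contribute nothing to (a). For any other block let $Y=\max_{j\in J}|x_j|$. Then

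$$\sum_{j\in J}|x_j|^{p_i}=Y^{p_i}\sum_{j\in J}\exp\big(p_i\log(|x_j|/Y)\big).$$

The last sum is at least 1, and $1+q\le p_i\le2(1+q)$ on $I$. We drop the columns with $(1+q)\log(|x_j|/Y)<-C'L$, for a large constant $C'$, and apply the expansion above. This gives all these sums with negligible relative error. They yield (a), the sums $\sum_jf_i(v_{ij})$ in $\ell$, and the derivatives $d_{iJ}'=\omega_{i\cdot}\phi_i'$.

For any block, put $\tau=\min_{i\in I}t_i$ and consider

$$\Lambda(v)=\sum_{i\in I}f_i'(v)=\operatorname{sgn}(v)\sum_{i\in I}c_i(\tau/t_i)^{q_i}\exp\big(q_i\log(|v|/\tau)\big).$$

If $q\log(|v|/\tau)<-C'L$, this value is negligible. If $q\log(|v|/\tau)>C'L$, its absolute value exceeds $H+m$. In the remaining range the expansion applies. Finally, $d_{Ij}'(y)=\Lambda(x_j+y)-\Lambda(x_j)$ with $|\Lambda(x_j)|\le m$, and the values $\Lambda(x_j)$ complete the computation of $\ell$. ∎

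### 4.2 Estimating the cost of minimizing the model

A *two-sparse problem of size $M$* consists in minimizing

$$R(z)=\ell^Tz+\sum_ed_e(a_e^Tz)$$

over a box that contains $0$ and lies in the cube $\|z\|_\infty\le1$, under the following assumptions.

- There are at most $M$ variables and terms, and each $a_e$ has at most two nonzero entries.
- Each $d_e$ is convex and nonnegative, with $d_e(0)=0$.
- Some moderate $U$ bounds $M$, $\|\ell\|_1$ and all $\|a_e\|_1$, and each $d_e$ is $U$-Lipschitz on $[-1/U,1/U]$.

A *$\kappa$-solution* is a point of the box with $R(z)\le\kappa\min R+\mathrm{negl}$. Note that $\min R\le0$. A negligible error in $\ell$ does not affect this notion.

Our model $R_1$ is such a problem, with $M=O(NL^2)$. The Lipschitz condition holds because $|d_{ij}'(y)|\le4$ for $|y|\le t_i/p_i$. The function $\rho-\log(1+\rho)$ is extended linearly outside $[-\frac12,\frac12]$.

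At this size, the bound of [14] is of order $N^{3/2}$. We therefore reduce the model to ordinary flow problems.

**Lemma 4.2.** *From the truncated slopes of each $d_e$ at $O(L)$ points, known with negligible error, one can build a function $\hat R$ with the following properties. It is $\ell^Tz$ plus $O(ML)$ terms $u(\pm a_e^Tz-\theta)_+$, where $u\ge0$, $\theta>0$, and $u,\theta,1/\theta$ are moderate. On the box, $\hat R\le R$, and $4R(z/4)\le\hat R(z)+\mathrm{negl}$ whenever $\hat R(z)\le1$.*

*Proof.* Let $V\ge U+4$ be a moderate power of two. We treat one function $d$ on $y\ge0$, the other half-line being symmetric, and we write $d'$ for the right derivative.

For the points $\theta_l=2^lV^{-2}\le V$, $l\ge0$, choose numbers $b_l$ that lie below $\min\{V^2,d'(\theta_l)\}$ by at most $V^{-2}$. By taking running maxima, we may assume that they are nonnegative and nondecreasing. Let $\hat d$ vanish on $[0,\theta_0]$ and have slope $b_l$ from $\theta_l$ to the next breakpoint. Then $\hat d$ is a sum of terms of the required form, and $\hat d\le d$.

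Suppose $y\le V$ and $\hat d(y)\le V$. If $d'(y/4)>V^2$, then $y\ge4/V$ and $\hat d'\ge V^2-1$ on $[y/2,y]$. This would give $\hat d(y)>V$. Hence $d'(y/4)\le V^2$, and $\hat d'(y')\ge d'(y'/4)-V^{-2}$ for $\theta_0<y'<y$. For $y'\le\theta_0$ we have $d'(y'/4)\le V$. Integration gives $d^{[4]}(y)\le\hat d(y)+2/V$.

If $\hat R(z)\le1$, every term has argument and value at most $U+1\le V$ in absolute value. We sum the last inequality over the terms and take $V$ large. ∎

**Lemma 4.3.** *If every $a_e$ is a unit vector or a difference of two unit vectors, a $\frac14$-solution is obtained from one minimum-cost flow problem with $O(ML)$ arcs and moderate integer data.*

*Proof.* By Lemma 4.2, it suffices to minimize $\hat R$ with negligible error. Round its data, and round the box inwards, to multiples of a negligible unit whose inverse is a moderate integer. Enforce the box by further terms $u(\pm z_a-\theta)_+$, with $u$ larger than the Lipschitz constant of $\hat R$.

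With an extra variable $z_0=0$, the objective has the form $\ell^Tz+\sum u_{ab}(z_a-z_b-\theta_{ab})_+$. Its linear programming dual is a minimum-cost flow problem with capacities $u_{ab}$, costs $\theta_{ab}$ and net inflow $\ell_a$ at each node $a\ne0$. Optimal node prices give a minimizer. ∎

We now turn to general rows $a_e$. Let $\gamma=\Theta(L)$ be a positive integer, and put

$$\chi(y)=\int_0^y\min\{1,s_+\}^\gamma\,ds,\qquad\pi(y)=\min\{1,y_+\}^{\gamma+1}.$$

Consider, on the cube $0\le z\le\mathbf 1$, a function

$$G(z)=\ell^Tz+\sum_eu_e\,\chi(y_e(z)),\qquad y_e(z)=\alpha_ez_{a(e)}-\beta_ez_{b(e)},\tag{13}$$

with moderate data and $u_e,\alpha_e,\beta_e\ge0$. Let $\Gamma=-\min G\ge0$. The function $G$ is convex. Its mixed second derivatives are nonpositive, so it is also submodular:

$$G(z\wedge z')+G(z\vee z')\le G(z)+G(z'),$$

where $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum.

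Fix a tolerance $\zeta>0$ with $1/\zeta$ moderate. Choose a positive integer $T=O(L)$ such that $(1-\frac1{288})^T\cdot2\max|G|\le\zeta/2$, and put $\eta=1/(1040\gamma^2T^3)$.

**Lemma 4.4.** *Let $0<v\le\mathbf 1$ and $Y=\{z:(1-\eta)v\le z\le v\}$. With $T$ applications of Lemma 4.3 one can find $v'\in Y$ such that*

(a) $G(v')\le G(z)+\zeta$ *whenever* $v'\le z\le v$;

(b) $G(v')\le G(z)+\frac\eta4(G(v)+2\Gamma)+2\zeta$ *for all* $z\in Y$.

*Proof.* For weights $\lambda_e\ge0$, define on $Y$

$$G_\lambda(z)=G(z)+\gamma\sum_eu_e\lambda_e\big(1-z_{a(e)}/v_{a(e)}\big)^2 .$$

Start with $z^0=v$ and $\lambda^0_e=\pi(y_e(v))$. For $l=0,\dots,T-1$, compute $z^{l+1}$ by the step described below, and then set

$$\lambda_e^{l+1}=\max\{\lambda_e^l,\ (1+1/T)^{-l-1}\pi(y_e(z^{l+1}))\}.$$

Thus $\lambda_e^l\le1$ and $\pi(y_e(z^l))\le3\lambda^l_e$ throughout. Let $\Theta_l=G_{\lambda^l}(z^l)-\min_YG_{\lambda^l}$.

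*One step.* Write $z=z^l$, $\lambda=\lambda^l$ and $y_e=y_e(z)$. We parametrize $Y$ by the points $(z_a(1+\delta_a))_a$. Then $\delta$ ranges over a box containing 0, with $|\delta_a|\le2\eta$. The form $y_e$ changes by

$$n_e(\delta)+y_e\delta_{a(e)},\qquad n_e(\delta)=\beta_ez_{b(e)}(\delta_{a(e)}-\delta_{b(e)}).$$

Put $D_e(s)=\chi(y_e+s)-\chi(y_e)-\chi'(y_e)s$. The change in $G_\lambda$ is exactly

$$S_0(\delta)=\tilde\ell^T\delta+\sum_eu_eD_e\big(n_e(\delta)+y_e\delta_{a(e)}\big)+P(\delta),\qquad P(\delta)=\gamma\sum_eu_e\lambda_e\frac{z_{a(e)}^2}{v_{a(e)}^2}\delta_{a(e)}^2,$$

for an explicit moderate vector $\tilde\ell$. Let $S_1$ be obtained from $S_0$ by deleting the terms $y_e\delta_{a(e)}$. Lemma 4.3 applies to $S_1$.

We have $s^2\chi''(s)\le\gamma\pi(s)$ almost everywhere, and $\eta\le1/(100\gamma)$. Taylor's formula then gives $D_e(\pm y_e\delta_{a(e)})\le\gamma\pi(y_e)\delta_{a(e)}^2$. Therefore

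$$\sum_eu_eD_e(\pm y_e\delta_{a(e)})\le4P(\delta).$$

Apply the convexity inequality $D_e((s+s')/6)\le\frac16D_e(s)+\frac56D_e(s'/5)$, first with $(s,s')=(n_e,\,y_e\delta_{a(e)})$ and then with $(s,s')=(n_e+y_e\delta_{a(e)},\,-y_e\delta_{a(e)})$. Since $\frac56\cdot\frac4{25}+\frac1{36}\le\frac16$, we obtain

$$S_0(\delta/6)\le S_1(\delta)/6,\qquad S_1(\delta/6)\le S_0(\delta)/6 .$$

We compute a $\frac14$-solution $\delta$ for $S_1$ and move by $\delta/6$, unless this would increase $G_\lambda$. With a small enough error in Lemma 4.3, the new point satisfies

$$G_\lambda(z^{l+1})\le G_\lambda(z^l)-\big(\Theta_l/144-\zeta/576\big)_+.\tag{14}$$

*Growth of the weights.* Put $y=y_e(z^l)$, $y'=y_e(z^{l+1})$ and

$$K_e=\chi(y)+\chi(y')-2\chi\Big(\frac{y+y'}2\Big)\ge0.$$

By convexity of the regularizer and (14),

$$\sum_eu_eK_e\le G_\lambda(z^l)+G_\lambda(z^{l+1})-2G_\lambda\Big(\frac{z^l+z^{l+1}}2\Big)\le2\Theta_l.$$

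If $\lambda_e$ increases, then $\pi(y')>(1+1/T)\pi(y)$. With $\bar y=\min\{1,y'\}>0$ and $\theta=1/(4\gamma T)$, this implies $y\le(1-\theta)\bar y$. Consequently,

$$K_e=\int_y^{y'}\min\{s-y,\,y'-s\}\,\chi''(s)\,ds\ge\frac{(\theta\bar y)^2}4\cdot\frac{\gamma\bar y^{\gamma-1}}2=\frac{\pi(y')}{128\gamma T^2}.$$

The increase of $\lambda_e$ is at most $\pi(y')$, so

$$\sum_eu_e(\lambda_e^{l+1}-\lambda_e^l)\le256\gamma T^2\Theta_l.\tag{15}$$

*Conclusion.* Raising the weights does not lower $\min_YG_\lambda$. By (15), it raises the value at $z^{l+1}$ by at most $256\gamma^2T^2\eta^2\Theta_l\le\Theta_l/288$. Together with (14), this gives

$$\Theta_l\le(1-\tfrac1{288})^l\Theta_0+\zeta/2,\qquad\text{where }\Theta_0\le G(v)+\Gamma.$$

In particular $\Theta_T\le\zeta$. Take $v'=z^T$. The regularizer is nonincreasing in each coordinate on $Y$, which proves (a).

The function $\chi(y)-2\chi(y/2)$ is nondecreasing and equals $(1-2^{-\gamma})y_+^{\gamma+1}/(\gamma+1)$ for $y\le1$. It is therefore at least $\pi(y)/(4\gamma)$, and

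$$\sum_eu_e\lambda_e^0\le4\gamma\big(G(v)-2G(v/2)\big)\le4\gamma(G(v)+2\Gamma).$$

Adding (15) over $l$ gives $\sum_eu_e\lambda_e^T\le260\gamma T^3(G(v)+2\Gamma+\zeta)$. The final regularizer is thus at most $\frac\eta4(G(v)+2\Gamma+\zeta)$ on $Y$, which proves (b). ∎

**Proposition 4.5.** *Consider a two-sparse problem of size $M$ on a cube centered at $0$, with the slopes required by Lemma 4.2. A $\frac1{24}$-solution can be computed from $O(L^7)$ minimum-cost flow problems with $O(ML^2)$ arcs and moderate integer data, using $ML^{O(1)}$ further operations.*

*Proof.* Build $\hat R$ by Lemma 4.2. After rescaling, the cube is $\|z\|_\infty\le1$ and $\hat R(z)=\ell^Tz+\sum_eu_e(a_e^Tz-1)_+$.

*Removing the signs.* Write $z=z^+-z^-$ with $0\le z^\pm\le\mathbf 1$. Each row has the form $a_e^Tz=\alpha\varepsilon z_a-\beta\varepsilon'z_b$, with signs $\varepsilon,\varepsilon'$ and $\alpha,\beta\ge0$. It equals $y^1_e+y^2_e$, where

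$$y_e^1=\alpha z_a^{\varepsilon}-\beta z_b^{\varepsilon'},\qquad y^2_e=\beta z_b^{-\varepsilon'}-\alpha z_a^{-\varepsilon}.$$

The function $G(z^+,z^-)=\ell^T(z^+-z^-)+\sum_eu_e\big(\chi(y_e^1)+\chi(y_e^2)\big)$ has the form (13). Since $(y-1)_+\le\chi(y)\le(y-\frac12)_++2^{-\gamma}$, convexity gives

$$\hat R\big((z^+-z^-)/2\big)\le G(z^+,z^-)/2 .$$

Conversely, let $z^\pm$ be the positive and negative parts of a minimizer of $\hat R$. Then $y_e^1$ and $y_e^2$ do not have opposite signs, so $(y^1_e-1)_++(y^2_e-1)_+\le(a_e^Tz-1)_+$. Evaluating $G$ at $(z^+/2,z^-/2)$, with $\gamma$ a large multiple of $L$, gives $\min G\le\frac12\min\hat R+\mathrm{negl}$.

It remains to find a point with $G\le-\frac23\Gamma+\mathrm{negl}$. Such a point yields $\hat R\le\frac16\min\hat R+\mathrm{negl}$, and Lemma 4.2 turns this into a $\frac1{24}$-solution.

*Descending from above.* Start from $v^0=\mathbf 1$ and obtain $v^{l+1}$ from $v^l$ by Lemma 4.4. For the analysis, let $h^0$ minimize $G$ and put $h^{l+1}=h^l\wedge v^{l+1}$, so that $0\le h^l\le v^l$. Submodularity and Lemma 4.4(a) give

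$$G(h^{l+1})\le G(h^l)+G(v^{l+1})-G(h^l\vee v^{l+1})\le G(h^l)+\zeta .$$

Hence $G(h^l)\le-\Gamma+l\zeta$. Now apply Lemma 4.4(b) with $z=(1-\eta)v^l+\eta h^l$. The numbers $e_l=G(v^l)+\Gamma$ satisfy

$$e_{l+1}\le(1-\eta)e_l+\tfrac\eta4(e_l+\Gamma)+(l+2)\zeta .$$

Therefore $e_l\le\Gamma/3+(1-3\eta/4)^le_0+l(l+2)\zeta$. For small $\zeta$, the last two terms are negligible after $l=O(L/\eta)=O(L^6)$ rounds. Each round solves $T=O(L)$ flow problems. The function $G$ has $O(ML)$ terms, so each flow problem has $O(ML^2)$ arcs. ∎

### 4.3 Estimating the number of centering steps

**Lemma 4.6.** *From an admissible point with $\operatorname{gap}_\mu\le\mu$, an absolute constant number of centering steps produces an admissible point with $\operatorname{gap}_\mu\le\mu/2$.*

*Proof.* By (7) and (8), $R_0(z^\circ/2)\le-\operatorname{gap}_\mu(w)/288$. Lemma 3.3(b) then gives

$$\min R_1\le-\frac{\operatorname{gap}_\mu(w)}{64\cdot288}+\mathrm{negl}.$$

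Let $(z,s)$ be a $\frac1{24}$-solution. By (8) and Lemma 3.3(a),

$$\Delta(z/4)\le R_1(z,s)/4\le-\kappa\operatorname{gap}_\mu(w)+\mathrm{negl},\qquad\kappa=(4\cdot24\cdot64\cdot288)^{-1}.$$

Projecting $x$ on the cube and resetting $t$ by (3) does not increase $\Phi_\mu$. Using the upper estimates from Lemma 4.1(a) instead of the exact norms keeps the point admissible at a negligible cost.

We choose the accuracies so that all errors add up to at most $\kappa\mu/4$. The new gap is then at most $(1-\kappa)\operatorname{gap}_\mu(w)+\kappa\mu/4$. It stays at most $\mu$, and it is at most $\mu/2$ after $\lceil2/\kappa\rceil$ steps. ∎

### 4.4 Estimating the number of outer iterations

The starting point (5) is admissible, because $r_k\ge2n$. Its vector $r$ minimizes $\sum_k(\bar c_kr_k-\mu_0\log r_k)$, which is a lower bound for $\Phi_{\mu_0}$ by (4). At (5), $\Phi_{\mu_0}$ exceeds this bound by at most $\sum_i\|B_i\|_{p_i}\le mn$. The initial gap is therefore at most $\mu_0/2$.

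Suppose now that $w$ is admissible with $\operatorname{gap}_\mu(w)\le\mu/2$, and let $\mu'=\mu/(1+1/(8\nu))$. The function $(F-g^*)/\mu-\sum_k\log r_k$ does not decrease at any point when $\mu$ decreases, so neither does its minimum. By Lemma 3.1(a),

$$\frac{\operatorname{gap}_{\mu'}(w)}{\mu'}\le\frac{\operatorname{gap}_\mu(w)}\mu+\frac{F(w)-g^*}{8\nu\mu}\le1 .$$

Lemma 4.6 thus applies after every update of $\mu$. After $O(\nu L)$ updates we have $\mu\le\epsilon/(8\nu)$, and then $g(x)\le F(w)\le g^*+\epsilon/2$.

We can now state the main result.

**Theorem 4.7.** *Let $p_i\in[1,\infty]$, $c_i\in(0,1]$, $B\in[-1,1]^{m\times n}$ and $0<\epsilon\le1$. Put $N=m+n+\operatorname{nnz}(B)$ and $L=\log(100mn/\epsilon)$. The method of Section 3 returns $x$ with $g(x)\le g^*+\epsilon$ after $O(L\log2n)$ centering steps.*

*It solves $O(L^9)$ minimum-cost flow problems, each with $O(NL^4)$ arcs and integer data of $O(L)$ bits, and performs $NL^{O(1)}$ further real operations, all deterministic. Its expected total cost is*

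$$\big(m+n+\operatorname{nnz}(B)\big)\,L^{O(1)}$$

*with the flow algorithm of [22], and $N^{1+o(1)}L^{O(1)}$ with those of [4, 2]. All hidden constants are absolute.*

*Proof.* The accuracy and the number of steps follow from Section 2.2, Lemma 4.6 and the estimates above. Each of the $O(L^2)$ steps builds a model of size $M=O(NL^2)$ by Lemma 4.1 and minimizes it by Proposition 4.5. The total costs follow from the flow bounds in Section 2.1. ∎

**Corollary 4.8.** *For any real matrix $B$, any positive weights, any $p_i\in[1,\infty]$ and $0<\epsilon\le1$, a point with $g(x)\le(1+\epsilon)g^*$ can be found within the same total costs.*

*Proof.* Modify the exponents as in Section 2.2. This changes $g$ by a factor at most $1+1/W$ in either direction. Normalize $c_1=\max_ic_i=1$.

Lemma 4.1(a) uses no bound on $x$ or $B$, so we can estimate $g(B_1)$. If it is zero, return $B_1$. Otherwise scale $B$ so that $\frac12\le g(B_1)\le1$. A minimizer $x^*$ satisfies $\|x^*-B_1\|_\infty\le g^*$. Hence $g(B_1)\le(1+mn)g^*$ and $g^*\ge1/(4mn)$.

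Let $\delta=\epsilon/(100m^2n^2)$, and delete the facilities with $c_i<\delta$. Every point whose objective is at most 2, before or after the deletion, lies in the cube $\|x-B_1\|_\infty\le2$. On this cube the deleted terms vary by at most $4mn\delta$ in total.

The remaining facilities satisfy $\|B_i-B_1\|_\infty\le1/\delta$. Subtract $B_{1j}$ from every column $j$ that has no zero entry. This creates no new nonzero entry, and all entries are now at most $2/\delta$ in absolute value.

Scale by $\delta/2$ and apply Theorem 4.7 with accuracy $\delta^2$. After undoing this scaling, the total error is at most $6mn\delta\le\epsilon g^*/4$. This leaves room for the change of exponents. ∎

## 5 Comparison with other algorithms

We report no numerical experiments, so the comparison concerns worst-case bounds. Our centering steps are convex subproblems rather than Newton systems, and total costs are therefore the right quantities to compare. The table omits logarithmic factors. Its second, third and fourth rows are direct applications of the cited methods to (1).

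| Method | Total cost for mixed exponents |
|---|---|
| Long-step conic method [3] | $mn\cdot\min\{mn^3,m^2n^2\}$ |
| Short-step method with the same barrier [17, 3] | $\sqrt{mn}\cdot\min\{mn^3,m^2n^2\}$ |
| Cutting planes [12], with direct subgradient evaluation | $mn^2+n^3$ |
| Two-sparse finite sums [14], with $mn$ terms | $(m+n)\sqrt{mn}$ |
| Theorem 4.7, with [22] | $m+n+\operatorname{nnz}(B)$ |

For example, take $m=n$ and a bounded number of nonzero coordinates per facility. Our cost is nearly linear in $n$, whereas every method that visits all the terms of the conic formulation is at least quadratic. We claim no improvement over [6] when all norms are Euclidean.

The link with flow problems is inherent, as the following reversal of the reduction in [10] shows. Consider a feasible balanced transportation problem on a simple bipartite graph with $m$ nodes. Let the supplies and demands be $c_i>0$, and scale the profits so that $|b_e|\le1/(8m)$. The dual minimizes $\sum_ic_iy_i$ subject to $y_i+y_{i'}\ge b_e$ for each edge $e=ii'$. It has an optimal solution with $|y_i|\le\frac18$, read off from a spanning forest of tight edges.

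Create one facility per node and one column per edge, with entries $\pm(1+b_e)/2$ at the two endpoints. Take all $p_i=\infty$. Adjacent facilities are then at distance $1+b_e$, and all other pairs are at distance at most $9/16$.

Any $x$ gives the feasible dual solution $y_i=\|x-B_i\|_\infty-\frac12$. Conversely, for the optimal $y$ above, the cubes with centers $B_i$ and radii $\frac12+y_i$ meet pairwise, so they have a common point. Thus $g^*-\frac12\sum_ic_i$ is the optimal profit. The size $N$ is linear in the size of the graph, so an algorithm with the guarantee of Corollary 4.8 also computes optimal transportation values to high accuracy in nearly linear time.

## 6 Concluding remarks

The location problem with mixed norms can be solved to high accuracy at a cost nearly linear in the size of its sparse description, uniformly in the exponents and the weights. The barrier needs only one term for each class of equivalent norms. The zero entries of $B$, which account for most of the cones in the conic formulation when $B$ is sparse, never have to be listed.

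We have not tried to optimize the constants or the powers of $L$, and they are too large for the method to be practical as stated. It would be useful to know how well the sparse model of Section 3.3 performs when a standard solver minimizes it. It would also be interesting to find out whether a similar compression exists for multifacility problems.
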